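# Loops, hierarchy and spectral dimension of optimal noise-canceling networks on large planar grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coupled oscillators can filter noise passively if their couplings are well chosen. Simulations on small grids suggest that the best such networks grow sparser and more hierarchical as their inputs grow more correlated, but the design problem is nonconvex and little has been proved about its solutions. Here we derive scaling laws obeyed by every global optimum for linearized phase oscillators on large square or triangular grids, with concave cost exponent $0<\alpha<1$. Suppose that the spectrum of the input covariance is bounded above and below and that the correlation time is fixed. Then the optimum has a positive density of loops, its couplings follow a power law with tail exponent $(1+\alpha)/2$, and its spectral dimension is $4(1+\alpha)/(1+3\alpha)>2$. For temporally white inputs with Gaussian or algebraic spatial correlations, we locate the cost exponent below which the variance per oscillator stays bounded, and find the coupling distribution in that regime. For temporally white Gaussian-correlated inputs and $\alpha<1/3$, we prove that the loop density on large grids vanishes at least as fast as a power of the correlation length.

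---

Power grids, sensor arrays and vascular systems must cope with fluctuating inputs on a limited budget of material. When the load is steady and the cost of a link is concave in its strength, the optimal network is a tree [1,2]. Fluctuating loads produce networks that look hierarchical but contain loops [3–5]. Ronellenfitsch, Dunkel and Wilczek [6] found similar architectures when oscillator couplings are optimized to cancel noise. From simulations with 100 oscillators and a low-rank argument, they proposed that stronger input correlations select sparser and more hierarchical networks.

What survives of this picture in large systems has remained unclear. Numerical searches return local minima of a rugged landscape, and stability analyses treat the onset of individual loops [7,8]. Simulations with other loads or base graphs find trees below a threshold cost exponent [4,9], and Corson asked whether reticulate optima can be self-similar [4]. Rigorous work on branched transport determines the order of magnitude of the minimal cost [10,11]. That quantity is often dominated by the weakest links, in which case it says little about the backbone or the loops.

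Here we prove two-sided estimates for the global optima themselves. For short-range inputs on a large planar grid there is no tree phase: at every concave cost exponent the optimum is both reticulate and scale-free. We also prove that spatial correlations steepen the hierarchy and, for cost exponents below $1/3$, drive the loop density to zero.

We use the model of Ref. [6] in its synchronized limit. The $N=(n+1)^2$ oscillators occupy $V=\{0,\dots,n\}^2$. The base network has $N_e$ edges: all horizontal and vertical unit edges, together with any set of diagonals of unit squares. This includes the square grid and, after a shear, the triangular grid. Couplings $B_e\ge0$ define a weighted Laplacian $L$, and the phase fluctuations obey
$$\ddot\varepsilon+\gamma\dot\varepsilon+L\varepsilon=P\xi(t),\qquad \langle\xi_x(t)\xi_y(t')\rangle=R_{xy}\,\frac{e^{-|t-t'|/\tau}}{2\tau}. \tag{1}$$
Here $P$ subtracts the spatial mean, $R$ is positive definite, and $\tau=0$ means white noise in time. The stationary variance is [6]
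$$\langle|\varepsilon|^2\rangle=\frac1{2\gamma}\operatorname{tr}\Big(\Big[1+\frac{\tau^2}{1+\gamma\tau}L\Big]^{-1}L^\dagger R\Big), \tag{2}$$
where $L^\dagger$ is the pseudo-inverse. Disconnected networks have infinite variance. A network is *optimal* if it is a global minimizer of Eq. (2) subject to
$$\sum_eB_e^\alpha=N_eC,\qquad 0<\alpha<1. \tag{3}$$
Optimal networks exist by compactness.

We write $v=\langle|\varepsilon|^2\rangle/N$ for the variance per oscillator and $\Phi(b)$ for the fraction of base edges with $B_e\ge b$. The number of independent loops is $N_\ell=\#\{e:B_e>0\}-N+1$, and $\lambda_1\le\dots\le\lambda_{N-1}$ are the nonzero eigenvalues of $L$. The symbols $\lesssim$ and $\asymp$ denote one- and two-sided bounds up to constant factors, and $c>0$ is a small constant. Constants may depend on $\alpha,\gamma,C$ and on parameters declared fixed. They never depend on $n$ or on the choice of optimum, and we assume $n\ge1/c$.

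**Theorem 1.** *Fix $0<\alpha<1$, $\tau\ge0$ and $K\ge1$, and let the spectrum of $R$ lie in $[K^{-1},K]$. Every optimal network has the following properties.*

*(a) The couplings follow a power law:*
$$\Phi(b)\asymp b^{-(1+\alpha)/2}\quad\text{for }1\le b\le c\,n^{2/(1+\alpha)},\qquad \max_eB_e\asymp n^{2/(1+\alpha)}.$$

*(b) Every oscillator has $\langle\varepsilon_x^2\rangle\lesssim1$, and*
$$\lambda_k\asymp(k/N)^{2/d_s}\quad\text{for }1\le k\le cN,\qquad d_s=\frac{4(1+\alpha)}{1+3\alpha}.$$

*(c) Loops have positive density: $N_\ell\ge cN$.*

The hypothesis holds for incoherent inputs. It also holds for the Gaussian covariance $R_{xy}=e^{-|x-y|^2/2\sigma^2}$ at any fixed $\sigma$, whose lattice Fourier transform is continuous and strictly positive. Here and below, $|x-y|$ may be any fixed Euclidean norm, which accounts for the shear. The three regimes observed in the $(\tau,\sigma)$ plane in Ref. [6] therefore share the same large-scale exponents.

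For incoherent inputs, the small networks of Ref. [6] have couplings of similar size. This does not persist. By (a), the ratio of the standard deviation of the couplings to their mean is of order $N^{1/4}$ for every $\alpha<1$.

Part (b) describes how the noise is canceled. The spectral dimension $d_s$ lies strictly between 2 and 4, so the optimal network has as few slow modes as a higher-dimensional medium. It escapes the logarithmic growth of variance on uniform planar lattices [12]. Concavity is necessary: for $\alpha\ge1$ and $\tau=0$, every network with such inputs has $v\gtrsim\log N$ (Supplemental Material).

To see the effect of spatial correlations, we need estimates that are uniform in their range. The relevant quantity is the typical net input $F(r)$ to a square of side $r$. We consider two families:
$$\begin{aligned}&\text{Gaussian:}&&R_{xy}=e^{-|x-y|^2/2\sigma^2},&&1\le\sigma\le cn,&&F(r)=r\min(r,\sigma);\\ &\text{algebraic:}&&R_{xy}=(1+|x-y|^2)^{-\nu/2},&&0<\nu<2\text{ fixed},&&F(r)=r^{2-\nu/2}.\end{aligned}$$

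**Theorem 2.** *Let $\tau=0$ and $0<\alpha<1$. Every optimal network satisfies the following, with constants independent of $\sigma$.*

*(a) For Gaussian inputs, $v\asymp1$ if $\alpha<1/3$, and $v\asymp\sigma^{3-1/\alpha}$ if $\alpha>1/3$. For algebraic inputs, $v\asymp1$ if $\alpha<1/(3-\nu)$, and $v\asymp n^{3-\nu-1/\alpha}$ if $\alpha>1/(3-\nu)$.*

*(b) In the two cases with $v\asymp1$, and for $1\le r\le cn$,*
$$\Phi\Big(\big[F(r)^2/v\big]^{1/(1+\alpha)}\Big)\asymp\frac1r. \tag{4}$$
*For Gaussian inputs with $\alpha>1/3$, Eq. (4) holds for $\sigma\le r\le cn$.*

Thus the edges strong enough to carry the input of an $r\times r$ square are as numerous as those of a grid of mesh $r$. In the bounded-variance regime, algebraic correlations give $\Phi(b)\asymp b^{-(1+\alpha)/(4-\nu)}$, so slower decay of correlations means a heavier tail. Gaussian correlations with $\alpha<1/3$ lower the tail exponent to $(1+\alpha)/4$ for $b\le\sigma^{4/(1+\alpha)}$. Expressed in terms of currents, this is the exponent $1/2$ of globally optimal river trees [13].

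The remaining part of the proposed design principle is that correlations remove loops.

**Theorem 3.** *Let $\tau=0$ and $0<\alpha<1/3$. Suppose that $R_{xx}=1$, that $N^{-2}\sum_{x,y}R_{xy}\le1/4$, and that $R_{xy}\ge1-\delta^2/2$ for all horizontal and vertical neighbors. Then every optimal network satisfies*
$$N_\ell/N\lesssim\delta^{\kappa},\qquad \kappa=\frac{2(1-3\alpha)}{(3-\alpha)(1+2\alpha)},$$
*with a constant depending only on $\alpha$.*

For Gaussian inputs, $\delta\asymp1/\sigma$. Combining Theorems 1 and 3 gives, for $\tau=0$, $\alpha<1/3$ and $\sigma\ge1$,
$$0<\liminf_{N\to\infty}\frac{N_\ell}N\le\limsup_{N\to\infty}\frac{N_\ell}N\lesssim\sigma^{-\kappa}. \tag{5}$$
The loop density tends to zero with growing correlation length but is positive at every finite $\sigma$.

The proofs rest on one comparison. We keep the unknown optimal network and overlay strong grid lines of mesh $r,2r,4r,\dots$. In the plane, these lines intercept every current leaving a cell. The dissipation inside the cells therefore cancels exactly from the comparison, leaving a sharp bound on scales larger than $r$.

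The overlay adapts the dyadic constructions of Xia [10] and Aldous [11]. Theorem 2(a) follows their reasoning, and its threshold $\alpha=1/3$ corresponds to the transition in Ref. [11]. Extracting structure from minimality by comparison is also familiar from Refs. [14,15]. The new ingredient is the exact cancellation of the small scales, which gives access to the couplings, spectrum and loops of the minimizers.

To conclude, optimal passive noise cancellation on a large planar grid requires a hierarchy of couplings, and for short-range inputs it also requires a positive density of loops. These results concern global minima of the linearized model, and the size at which they set in may be very large for small $\alpha$. We have not determined whether the loop density vanishes as $\sigma\to\infty$ for $\alpha\ge1/3$, how it behaves as $\tau\to\infty$, or whether the strongest edges form loops among themselves.

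---

# Supplemental Material

## Electrical formulation

Represent the inputs by Euclidean vectors $\xi_x$ with $\xi_x\cdot\xi_y=R_{xy}$. Let $\bar\xi$ be their mean and put $\zeta_x=\xi_x-\bar\xi$. For a function $\theta$ on $V$, write $\zeta(\theta)=\sum_x\theta_x\zeta_x$. For a set $A$, write $\zeta(A)=\zeta(1_A)$. We use the same notation for $\xi$.

Orient the edges, and let $\mathcal E(\phi)=\sum_eB_e|\nabla_e\phi|^2$ for scalar or vector-valued $\phi$, with associated bilinear form $\mathcal E(\cdot,\cdot)$. A connected network has vector-valued potential $U=L^\dagger\zeta$ and currents $f_e=B_e\nabla_eU$. Thomson's principle and differentiation of $L^\dagger$ give
$$D(B):=\operatorname{tr}(L^\dagger R)=\mathcal E(U)=\min_{\operatorname{div}g=\zeta}\sum_e\frac{|g_e|^2}{B_e},\qquad \frac{\partial D}{\partial B_e}=-|\nabla_eU|^2. \tag{S1}$$
We use three other standard facts [16]: the maximum principle, the decrease of $L^\dagger$ in the matrix order when couplings increase, and the fact that a unit electrical current carries at most one unit through any edge.

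Define the cost $M(B)=\sum_eB_e^\alpha$ and
$$\beta=\frac{2\alpha}{1+\alpha}\in(0,1),\qquad w_e=B_e^{(1+\alpha)/2},\qquad\text{so that}\quad B_e^\alpha=w_e^\beta,\quad B_e=w_e^{2-\beta}.$$

### Input profiles

We take $F(r)=r$ in Theorem 1, the stated profiles in Theorem 2, and $F(r)=r^2$ in Theorem 3. In each case $F(1)=1$, $F(r)/r$ is nondecreasing, and $F(r)/r^2$ is nonincreasing. We need two bounds.

**(I1)** If $|\theta|\le1$ and $\theta$ is supported in a $k\times k$ square of sites, then $|\zeta(\theta)|\lesssim F(k)$.

**(I2)** Let $1\le k\le cn$ and $0\le\theta\le1$. If $\theta=1$ on a $k\times k$ square and its support fits in a $4k\times4k$ square, then $|\zeta(\theta)|\gtrsim F(k)$.

In Theorem 1, both follow from $|\zeta(\theta)|\asymp\|P\theta\|_2$.

In Theorem 2, the entries of $R$ are nonnegative, and summing them gives $|\xi(Q)|\asymp F(k)$ for every $k\times k$ square $Q$. This proves both bounds with $\xi$ in place of $\zeta$. Centering adds an error $O(k^2F(n)/n^2)$. Relative to $F(k)$, this is $O(\max(k,\sigma)/n)$ or $O((k/n)^{\nu/2})$. It is always bounded, and it is small when $k,\sigma\le cn$.

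In Theorem 3, (I1) is the triangle inequality, and (I2) will not be used.

## Reinforcement by grid lines

A *scale* is one of the numbers $n,n/2,n/4,\dots,r_0$, where $r_0\in(1/2,1]$. For a scale $r$, let $\Gamma_r$ be the union of the horizontal and vertical lattice lines with coordinates $\lfloor ir\rfloor$, $0\le i\le n/r$. Then $\Gamma_{2r}\subset\Gamma_r$ and $\Gamma_{r_0}=V$. The set $\Gamma_r$ contains $O(N/r)$ sites.

The lines divide the grid into closed rectangles, called *cells*. For $r\ge1$ their sides have length $\lfloor r\rfloor$ or $\lceil r\rceil$. A path can leave the interior of a cell only through a site on its boundary.

For a connected network, let $G_r$ be the Green matrix with $\Gamma_r$ grounded. It is the inverse of $L$ restricted to $V\setminus\Gamma_r$, extended by zero. It has nonnegative entries and is block diagonal over cell interiors. Split
$$U=U^0+U^h,\qquad U^0=G_r\zeta.$$
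Then $U^0$ vanishes on $\Gamma_r$ and $U^h$ is harmonic off $\Gamma_r$. Hence $\mathcal E(U)=\mathcal E(U^0)+\mathcal E(U^h)$. The same decomposition for scalar sources shows that
$$H_r:=L^\dagger-PG_rP\succeq0,\qquad \mathcal E(U^h)=\operatorname{tr}(H_rR). \tag{S2}$$

The current $f^0_e=B_e\nabla_eU^0$ equals $\zeta(\theta)$, where $\theta_x$ is the current through $e$ when one unit is injected at $x$ and $\Gamma_r$ is grounded. This function is bounded by one and supported in a single cell. By (I1), whatever the couplings,
$$|f_e^0|\lesssim F(r). \tag{S3}$$

Summing over scales, define
$$S(r)=\sum_{\rho\ge r}\frac{F(\rho)^\beta}{\rho}.$$

**Lemma 1.** *For each scale $r$ there are couplings $b$, with nonzero entries $\gtrsim1$ and $M(b)\lesssim NS(r)$, such that every connected network $B$ satisfies*
$$D(B+b)\le\mathcal E(U^0)+O(NS(r)).$$
*For $r=r_0$ we also have $D(b)\lesssim NS(r_0)$.*

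*Proof.* For each scale $\rho\ge r$, put coupling $b^\rho=F(\rho)^{2-\beta}$ on the edges along the lines of $\Gamma_\rho$, and let $b=\sum_\rho b^\rho$. Since $\alpha(2-\beta)=\beta$ and $t^\alpha$ is subadditive, $M(b)\lesssim NS(r)$.

Let $\omega(x,\cdot)$ be the distribution of the first visit to $\Gamma_r$ by the random walk on $B$ started at $x$. It is a probability measure supported within distance $O(r)$ of $x$. The current $f^0$ has divergence $\zeta-\tilde\zeta$, where
$$\tilde\zeta_y=\sum_x\omega(x,y)\zeta_x.$$
It remains to transport $\tilde\zeta$, which is supported on $\Gamma_r$ and sums to zero.

Route each $y\in\Gamma_r$ to the origin in stages $\rho=r,2r,\dots,n$. For $\rho<n$, stage $\rho$ follows a shortest path along $\Gamma_\rho$ to the lower left corner of a $2\rho$-cell containing the current position. Stage $n$ follows $\Gamma_n$ to the origin. Stage $\rho$ uses no edge twice and stays within distance $O(\rho)$ of $y$.

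Send $\tilde\zeta_y$ along the route of $y$, and let $g^\rho$ be the total flow of stage $\rho$. Then $g^\rho_e=\zeta(\theta)$, where $|\theta|\le1$ and $\theta$ is supported within distance $O(\rho)$ of $e$. By (I1), $|g_e^\rho|\lesssim F(\rho)$.

The flow $f^0+\sum_\rho g^\rho$ has divergence $\zeta$. Using Eq. (S1) and $|\sum_ig_i|^2/\sum_ib_i\le\sum_i|g_i|^2/b_i$ on each edge, we obtain
$$D(B+b)\le\mathcal E(U^0)+\sum_{\rho\ge r}O\Big(\frac N\rho\,\frac{F(\rho)^2}{F(\rho)^{2-\beta}}\Big).$$
For $r=r_0$ we have $f^0=0$, so $b$ alone carries the flow. ∎

## Optimality conditions

We now show that optimal networks, in suitable units, satisfy
$$w_e\lesssim|f_e|, \tag{S4}$$
$$D(B)-D(B+b)\lesssim\sum_{e:\,b_e>0}(1+b_e)^\alpha\qquad\text{for all }b\ge0. \tag{S5}$$
Equation (S4) is equivalent to $B_e^\alpha\lesssim B_e|\nabla_eU|^2$.

### White noise

This case covers Theorems 2 and 3. Since $D(sB)=D(B)/s$ and $M(sB)=s^\alpha M(B)$, an optimal network minimizes $D^\alpha M$ among all networks. Put $J=D+M/\alpha$. The minimum of $J(sB)$ over $s>0$ is $(1+1/\alpha)(D^\alpha M)^{1/(1+\alpha)}$, and is attained where $D(sB)=M(sB)$.

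We may therefore rescale the optimal network so that it minimizes $J$ without constraint. We use this normalization in the proofs of Theorems 2 and 3. Stationarity gives the familiar relations [3,4,6]
$$w_e=|f_e|,\qquad W:=D(B)=M(B)=\sum_e|f_e|^\beta. \tag{S6}$$
This implies Eq. (S4). The inequality $J(B)\le J(B+b)$ and subadditivity of $M$ give Eq. (S5).

The network satisfying the original budget is $sB$ with $s^\alpha W=N_eC$. Its variance is $W/(2\gamma s)$, so
$$v\asymp(W/N)^{(1+\alpha)/\alpha},\qquad s\asymp v^{-1/(1+\alpha)}. \tag{S7}$$

### Colored noise

This case covers Theorem 1, for which we keep the original units. The objective is proportional to $D_\tau=\operatorname{tr}(q(L)R)$, where $q(0)=0$ and
$$q(\lambda)=\frac1\lambda-\frac1{\lambda+z}\quad(\lambda>0),\qquad z=\frac{1+\gamma\tau}{\tau^2}.$$
Thus $D_\tau=D-D'$, where $D'=\operatorname{tr}((L+z)^{-1}PRP)$ is nonincreasing in each coupling. For $\tau=0$, read $q(\lambda)=1/\lambda$ and $D'=0$.

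First, the optimum has $D_\tau(B)\asymp N$. The upper bound follows from Lemma 1 at $r=r_0$, because $S(r_0)\lesssim1$. For the lower bound, the budget forces at least half of the sites to have weighted degree $O(1)$. By interlacing, at least $N/2$ eigenvalues of $L$ are $O(1)$. Hence $D_\tau\ge K^{-1}\sum_kq(\lambda_k)\gtrsim N$.

On edges with $B_e>0$, the Lagrange condition reads $-\partial D_\tau/\partial B_e=\chi B_e^{\alpha-1}$. Multiply by $B_e$ and sum. Since $q\le-\lambda q'\le2q$, we find $D_\tau\le\chi M(B)\le2D_\tau$, so $\chi\asymp1$. Monotonicity of $D'$ gives $\chi B_e^{\alpha-1}\le|\nabla_eU|^2$, which is Eq. (S4).

For Eq. (S5), choose $s\le1$ so that $s(B+b)$ meets the budget. Then $s\ge[1+M(b)/M(B)]^{-1/\alpha}$. Since $q(s\lambda)\le s^{-2}q(\lambda)$, optimality gives $D_\tau(B)\le s^{-2}D_\tau(B+b)$. Therefore
$$D_\tau(B)-D_\tau(B+b)\le(1-s^2)D_\tau(B)\le\frac{2M(b)}{\alpha M(B)}D_\tau(B)\lesssim M(b).$$
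Adding $b$ decreases $(L+z)^{-1}$ by a positive semidefinite matrix of norm at most $1/z$ and rank at most $\#\{e:b_e>0\}$. So $D'$ decreases by at most $(K/z)\#\{e:b_e>0\}$. Adding the two bounds proves Eq. (S5).

## Distribution of couplings

From now on $B$ is optimal. Lemma 1 and Eq. (S5) give the basic estimate, at every scale $r$:
$$\mathcal E(U^h)=D(B)-\mathcal E(U^0)\lesssim NS(r). \tag{S8}$$
At $r=r_0$, together with Eq. (S4), it gives $M(B)\lesssim D(B)\lesssim NS(r_0)$.

Call a scale *regular* if $S(r)\lesssim F(r)^\beta/r$. Summing geometric series shows that all scales are regular in Theorem 1, for Gaussian inputs with $\alpha<1/3$, and for algebraic inputs with $\alpha<1/(3-\nu)$. For Gaussian inputs, scales $r\ge\sigma$ are regular for every $\alpha<1$.

### Upper bounds

**Lemma 2.** *If $r$ is regular and $0<u\le F(r)$, then*
$$\#\{e:w_e\ge u\}\lesssim\frac{NF(r)}{r\,u},\qquad \sum_{w_e<u}B_e\lesssim\frac{NF(r)}{r}\,u^{1-\beta}. \tag{S9}$$

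*Proof.* Let $T(u)=\sum_{w_e\ge u}B_e^\alpha$. Decompose $U$ at a scale $\rho$. By Eqs. (S3) and (S4), there is a constant $C_1\ge2$ such that $w_e\ge C_1F(\rho)$ implies $|f_e|\ge2|f_e^0|$. On such edges, $|\nabla_eU|\le2|\nabla_eU^h|$. Equations (S4) and (S8) then give
$$T(C_1F(\rho))\lesssim NS(\rho).$$

Choose the largest scale $\rho$ with $C_1F(\rho)\le u$. If there is none, take $\rho=r_0$ and use $T(u)\le M(B)$. In either case $\rho\le r$, $u\lesssim F(\rho)$ and $T(u)\lesssim NS(\rho)$. Since $F(t)/t$ is nondecreasing,
$$S(\rho)\le S(r)+\frac{F(r)}r\sum_{\rho\le\rho'<r}F(\rho')^{\beta-1}\lesssim\frac{F(r)}rF(\rho)^{\beta-1}.$$
Consequently $T(u)\lesssim NF(r)r^{-1}u^{\beta-1}$. Dividing by $u^\beta$ proves the first bound. The second follows from
$$\sum_{w_e<u}w_e^{2-\beta}\le(2-2\beta)\int_0^ut^{1-2\beta}\,T(t)\,dt.\qquad∎$$

### Lower bounds

For a scale $1\le r\le n/4$, choose $\asymp N/r^2$ *blocks* of $3\times3$ cells with disjoint interiors. Each edge lies in at most two blocks. Put $j=\lfloor r\rfloor$.

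Suppose that a block contains fewer than $j/2$ edges with $w_e\ge u$. For $0\le i<j$, consider the ring of edges joining sites at sup-distance $i$ and $i+1$ from the central cell. These rings are disjoint, and more than half of them contain no edge with $w_e\ge u$.

Let $\eta$ be the function of this distance that falls from 1 to 0 in equal steps across those rings. It equals 1 on the central cell, vanishes on the boundary of the block and outside it, and satisfies
$$\mathcal E(\eta)\lesssim r^{-2}\sum_{e\text{ in block},\ w_e<u}B_e. \tag{S10}$$

**Lemma 3.** *There is $c_1>0$ such that $\#\{e:w_e\ge c_1F(r)\}\gtrsim N/r$ for all regular scales $1\le r\le cn$.*

*Proof.* Put $u=c_1F(r)$ with $c_1\le1$. The implicit constants below do not depend on $c_1$. By Eqs. (S8), (S9) and Markov's inequality, at least half of the blocks satisfy both
$$\sum_{e\text{ in block}}B_e|\nabla_eU^h|^2\lesssim rF(r)^\beta,\qquad \sum_{e\text{ in block},\ w_e<u}B_e\lesssim c_1^{1-\beta}\,rF(r)^{2-\beta}.$$

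Suppose that one of these blocks has fewer than $j/2$ edges with $w_e\ge u$. Let $\tilde\eta$ agree with $\eta$ on $\Gamma_r$ and be harmonic elsewhere. Then $\mathcal E(\tilde\eta)\le\mathcal E(\eta)$. By the maximum principle, $\tilde\eta$ takes values in $[0,1]$, equals 1 on the central cell, and is supported in the interior of the block. Thus (I2) applies with $k=j+1$.

Harmonicity gives $\mathcal E(\tilde\eta,U^0)=0$, so
$$\zeta(\tilde\eta)=\mathcal E(\tilde\eta,U)=\mathcal E(\tilde\eta,U^h).$$
By the Cauchy–Schwarz inequality on the block and Eq. (S10),
$$F(r)^2\lesssim|\zeta(\tilde\eta)|^2\lesssim\mathcal E(\eta)\,rF(r)^\beta\lesssim c_1^{1-\beta}F(r)^2.$$
This is impossible for small $c_1$. Each of these $\asymp N/r^2$ blocks therefore contains at least $j/2$ edges with $w_e\ge u$. ∎

Now let $r$ be any real number in the ranges of Theorem 2(b), or $1\le r\le cn$ in Theorem 1, and let $u\asymp F(r)$. Choose a scale $r'\ge r$, comparable to $r$, with $c_1F(r')\ge u$. Lemmas 2 and 3 at $r'$ give
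$$\#\{e:w_e\ge u\}\asymp N/r.$$
Restoring units by Eq. (S7) proves Theorem 2(b). Taking $F(r)=r$ proves the power law in Theorem 1(a) and the lower bound on $\max_eB_e$.

For the upper bound, write $f_e=\zeta(\theta)$, where $\theta_x$ is the current through $e$ when one unit passes from $x$ to the origin. Then $w_e\lesssim|f_e|\lesssim n$ by (I1). This completes Theorem 1(a).

## Total variance

In the setting of Theorem 2, Eq. (S8) gives $W\lesssim NS(r_0)$. Conversely, let $Q$ be a $k\times k$ square with $k\le cn$. Current conservation, subadditivity and (I2) give
$$\sum_{e\text{ leaving }Q}|f_e|^\beta\ge|\zeta(Q)|^\beta\gtrsim F(k)^\beta.$$
There are $\asymp N$ such squares, and each edge leaves $O(k)$ of them. Hence $W\gtrsim NF(k)^\beta/k$.

For Gaussian inputs, take $k=1$ or $k=\lfloor\sigma\rfloor$. This gives $W/N\asymp1$ for $\beta<1/2$ and $W/N\asymp\sigma^{2\beta-1}$ for $\beta>1/2$. For algebraic inputs, put $p=2-\nu/2$ and take $k=1$ or $k\asymp n$. This gives $W/N\asymp1$ for $p\beta<1$ and $W/N\asymp n^{p\beta-1}$ for $p\beta>1$. Equation (S7) proves Theorem 2(a).

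For the remark on $\alpha\ge1$, Jensen's inequality gives $\sum_eB_e\lesssim N$. The orthonormal cosine modes $\phi_m$ of the square grid, $m\in\{0,\dots,n\}^2\setminus\{0\}$, have zero mean and gradients $O(|m|/(n\sqrt N))$. Thus $\mathcal E(\phi_m)\lesssim|m|^2/n^2$, and
$$\operatorname{tr}(L^\dagger R)\ge K^{-1}\sum_m\mathcal E(\phi_m)^{-1}\gtrsim N\log N.$$

## Spectrum and single-oscillator variance

This section and the next are in the setting of Theorem 1. Norms $\|\cdot\|$ are $\ell^2$ or operator norms. For $b\ge0$, the matrix $X=L_B^\dagger-L_{B+b}^\dagger$ is positive semidefinite. Equation (S5) therefore gives
$$\|X\|\le\operatorname{tr}X\le K\operatorname{tr}(XR)\lesssim\sum_{b_e>0}(1+b_e)^\alpha. \tag{S11}$$

**Lemma 4.** *For scales $r\le n/2$, $\|G_r\|\lesssim r^{1+\beta}$. If a scalar source $\mu$ sums to zero and is supported in a cell of scale $r\ge2r_0$, then $\mu^\top L^\dagger\mu\lesssim r^{1+\beta}\|\mu\|^2$.*

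*Proof.* Let $Z$ be one cell, or two cells sharing a side, at scale $r\ge2r_0$. Let $\mu$ be supported in $Z$ and sum to zero. Add coupling $r^{2-\beta}$ on the $O(r)$ edges along $\Gamma_{r/2}\cap Z$. By Eq. (S11), this changes $L^\dagger$ by $O(r^{1+\beta})$ in norm.

In the reinforced network, first move $\mu$ to $\Gamma_{r/2}\cap Z$ through the old couplings, dissipating $\mu^\top G_{r/2}\mu$. The remaining source has $\ell^1$ norm at most $\|\mu\|_1\lesssim r\|\mu\|$. Route it along a spanning tree of the added edges, dissipating $O(r\cdot r^2\|\mu\|^2/r^{2-\beta})$. Hence
$$\mu^\top L^\dagger\mu\le\big[\|G_{r/2}\|+O(r^{1+\beta})\big]\|\mu\|^2. \tag{S12}$$

Suppose that $r\le n/2$ and $G_r\ne0$. Choose a unit top eigenvector $\mu_1$ of $G_r$ supported in the interior of one cell. Let $\mu_2$ be constant on an adjacent closed cell, with the same sum. That cell has at least as many sites as the interior of the first, so $\|\mu_2\|\le1$. The supports are disjoint, and $\mu=\mu_1-\mu_2$ has $\|\mu\|^2\le2$.

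In the formula $\mu^\top L^\dagger\mu=\max_\phi[2\mu^\top\phi-\mathcal E(\phi)]$, restrict $\phi$ to be supported in the interior of the first cell. This gives $\mu^\top L^\dagger\mu\ge\|G_r\|$. By Eq. (S12),
$$\|G_r\|\le2\|G_{r/2}\|+O(r^{1+\beta}).$$
Since $G_{r_0}=0$ and $2<2^{1+\beta}$, iteration proves the first claim. Equation (S12) gives the second. ∎

Fix a site $x$ and nested cells containing it at scales $2r_0,4r_0,\dots,n$. Let $\pi_r$ be the uniform probability measure on the cell of scale $r$. Then
$$P1_x=(1_x-\pi_{2r_0})+\sum_{2r_0\le r<n}(\pi_r-\pi_{2r}),\qquad \|\pi_r-\pi_{2r}\|\lesssim1/r.$$
Lemma 4 and the triangle inequality yield
$$(L^\dagger_{xx})^{1/2}\lesssim1+\sum_rr^{(\beta-1)/2}\lesssim1. \tag{S13}$$
In particular, the effective resistance between any two sites is $O(1)$.

At every frequency, the spectral density of $\xi(t)$ is at most $K$ times that of incoherent white noise. Under incoherent white noise, the eigenmodes of Eq. (1) are uncorrelated damped oscillators of variance $1/(2\gamma\lambda_k)$. Therefore
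$$\langle\varepsilon_x^2\rangle\le\frac{K}{2\gamma}L^\dagger_{xx}\lesssim1.$$

For the lower bound on eigenvalues, Eqs. (S2) and (S8) give $\operatorname{tr}H_r\lesssim Nr^{\beta-1}$. By Weyl's inequality and Lemma 4,
$$\frac1{\lambda_k}\le\|G_r\|+\frac{\operatorname{tr}H_r}k\lesssim r^{1+\beta}+\frac Nk\,r^{\beta-1}.$$
Choosing a scale $r\le n/2$ comparable to $\sqrt{N/k}$ gives $\lambda_k\gtrsim(k/N)^{(1+\beta)/2}$.

For the upper bound, let $\Lambda$ be a large constant, $1\le r\le n/\Lambda$, and $u=\Lambda r$. Lemma 2 at scale $n$ gives
$$\#\{e:w_e\ge u\}\lesssim N/u,\qquad \sum_{w_e<u}B_e\lesssim Nu^{1-\beta}.$$
For large $\Lambda$, at least three quarters of the blocks of scale $r$ have fewer than $j/2$ edges with $w_e\ge u$. By Markov's inequality and Eq. (S10), at least half of all blocks then carry a cutoff with $\mathcal E(\eta)\lesssim r^{1-\beta}$ and $\|\eta\|^2\ge r^2$.

The supports of these cutoffs are disjoint and are joined by no edge. The min–max principle gives $\gtrsim N/r^2$ eigenvalues of size $O(r^{-1-\beta})$, counting the zero mode. For $1\le k\le cN$, choose $r\asymp\sqrt{N/k}$ so that this count is at least $k+1$. Then $\lambda_k\lesssim(k/N)^{(1+\beta)/2}$. Since $(1+\beta)/2=2/d_s$, Theorem 1(b) follows.

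## Positive density of loops

For a base edge $xy$, let $\psi=L^\dagger(1_x-1_y)$. Adding unit coupling to this edge decreases $L^\dagger$ by $\psi\psi^\top/(1+\psi_x-\psi_y)$. The difference $\psi_x-\psi_y$ is an effective resistance, so Eqs. (S11) and (S13) imply
$$\|\psi\|\lesssim1. \tag{S14}$$

A *branch* is a set of sites that spans a tree in the optimal network and is joined to the rest by exactly one edge. Its *root* is the inner endpoint of that edge.

**Lemma 5.** *There is a constant $m_0$ such that every branch with at most $N/2$ sites has at most $m_0$ sites.*

*Proof.* Let the branch $A$ have $m$ sites, $2\le m\le N/2$. Let $\rho$ be the largest integer with $(2\rho+1)^2<m$, and delete from the square grid all sites within sup-distance $\rho$ of the root. The deleted rectangle spans neither direction, so the remainder is connected. Fewer than $m$ sites are deleted, so the remainder meets both $A$ and its complement. Hence some base edge $xy$ has $x\in A$, $y\notin A$, and $x$ farther than $\rho$ from the root.

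Let $e_1,\dots,e_k$ be the network path from $x$ to the root, followed by the attaching edge. Then $k\ge\rho+2\ge\sqrt m/2$. Removing $e_i$ cuts off a set $A_i\ni x$, and $A_1\subset\dots\subset A_k=A$. Since $f_{e_i}=\pm\zeta(A_i)$ and $|\zeta(A_i)|^2\le K|A_i|$, Eq. (S4) gives
$$B_{e_i}\lesssim|A_i|^{1-\beta/2}.$$

The potential $\psi$ drives one unit of current through each $e_i$. By the maximum principle, for $i\le i'$,
$$\min_{A_i}\psi-\max_{V\setminus A_{i'}}\psi\ge\sum_{h=i}^{i'}\frac1{B_{e_h}}.$$
On one of these two sets, $|\psi|$ is everywhere at least half of the right side. Both sets have at least $|A_i|$ sites. Equation (S14) therefore implies
$$\sum_{h=i}^{i'}\frac1{B_{e_h}}\lesssim|A_i|^{-1/2}.$$

Apply this to the consecutive indices with $2^p\le|A_h|<2^{p+1}$. Each term is $\gtrsim2^{-p(1-\beta/2)}$, so there are $O(2^{p(1-\beta)/2})$ such indices. Summing over $p$ gives
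$$\sqrt m\lesssim k\lesssim m^{(1-\beta)/2}.$$
Since $\beta>0$, this bounds $m$. ∎

Degrees are at most eight. Starting from a branch with more than $N/2$ sites and repeatedly passing to the largest sub-branch at the root, we reach a branch with between $(N/2-1)/7$ and $N/2$ sites. For large $N$ this contradicts Lemma 5. Thus all branches have at most $m_0$ sites. In particular the network is not a tree, since the complement of a leaf would then be a branch.

Delete leaves repeatedly. The remaining *core* is connected, has minimum degree at least two, and still has $N_\ell$ loops. At most eight branches attach to each core site, so the core has at least $N/(1+8m_0)$ sites and at least as many edges. Because $\sum_ew_e^\beta\lesssim N$, there is a constant $\Lambda$ such that $\gtrsim N$ core edges have $w_e<\Lambda$. Call these edges *weak*.

Cut the core at its sites of degree at least three. This divides it into at most $3N_\ell$ chains, counting a core that is a single cycle as one closed chain. If a chain has $h$ weak edges, some site on it has at least $\lfloor h/2\rfloor$ of them on each side. Even with the two ends of the chain shorted, the resistance from that site to the ends is at least $\frac12\lfloor h/2\rfloor\Lambda^{\beta-2}$. By Eq. (S13), $h\lesssim1$.

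The chains together contain $\gtrsim N$ weak edges, so $N_\ell\gtrsim N$. This proves Theorem 1(c).

## Loss of loops for correlated inputs

We now assume the hypotheses of Theorem 3, so that $\beta<1/2$, and use the normalization (S6). With $F(r)=r^2$, Eq. (S8) gives
$$W\lesssim N,\qquad \mathcal E(U^h)\lesssim Nr^{2\beta-1}. \tag{S15}$$
The hypotheses imply $|\bar\xi|\le1/2$ and $|\zeta_x|\ge1/2$, and also $|\zeta_x-\zeta_y|\le\delta$ for horizontal and vertical neighbors. Since $\zeta$ has mean zero, $n\ge1/(4\delta)$. We may assume that $\delta$ is small, as the theorem is otherwise trivial.

Consider a scale $r\le1/(400\delta)$. In each cell $Q$, let $a_Q$ be the value of $\zeta$ at a corner. For all $x,y\in Q$,
$$|\zeta_x-a_Q|\le4r\delta\le\tfrac1{100},\qquad \zeta_x\cdot\zeta_y\ge\tfrac15. \tag{S16}$$
Call an edge with $B_e>0$ *inner* if neither endpoint lies on $\Gamma_r$. For an inner edge in $Q$, let $\vartheta_e$ be the angle between $f_e$ and $a_Q$. We show that currents are nearly aligned on average, that each loop needs a misaligned edge, and that very weak edges are rare.

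### Alignment of currents

Let $\Pi_Q$ be the projection orthogonal to $a_Q$. Because $G_r$ has nonnegative entries, Eq. (S16) gives
$$\sum_{x,y\in Q}(G_r)_{xy}\,\Pi_Q\zeta_x\cdot\Pi_Q\zeta_y\le80(r\delta)^2\sum_{x,y\in Q}(G_r)_{xy}\,\zeta_x\cdot\zeta_y.$$
The two sums are the energies of $\Pi_QU^0$ and $U^0$ in $Q$. Moreover, $B_e|\Pi_Q\nabla_eU|^2=B_e^\alpha\sin^2\vartheta_e$ by Eq. (S6). Summing over cells and using Eq. (S15), we obtain
$$\sum_{e\text{ inner}}B_e^\alpha\sin^2\vartheta_e\lesssim N\Delta,\qquad \Delta=(r\delta)^2+r^{2\beta-1}. \tag{S17}$$

### Misaligned edges on loops

The current $f$ minimizes $\sum_e|g_e|^\beta$ among flows $g$ with divergence $\zeta$. Indeed, such a flow has connected support, because $\zeta(A)\ne0$ for every nonempty proper subset $A$. The couplings $B'_e=|g_e|^{2-\beta}$ then satisfy
$$(1+1/\alpha)\sum_e|f_e|^\beta=J(B)\le J(B')\le(1+1/\alpha)\sum_e|g_e|^\beta.$$

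A cycle of inner edges lies in one cell $Q$. Add a circulation $t\,a_Q/|a_Q|$ around it. Nonnegativity of the second derivative at $t=0$ gives
$$\sum_{e\text{ in cycle}}|f_e|^{\beta-2}\big[1-(2-\beta)\cos^2\vartheta_e\big]\ge0.$$
Some edge of the cycle therefore has $\sin^2\vartheta_e\ge(1-\beta)/(2-\beta)\ge1/3$. Deleting all such edges, and all edges touching $\Gamma_r$, leaves a forest. Hence
$$N_\ell\lesssim N/r+\#\{e\text{ inner}:\sin^2\vartheta_e\ge1/3\}. \tag{S18}$$

### Very weak edges

Equation (S17) does not count edges with very small couplings, so we bound these separately. For an edge $e=xy$ with $B_e>0$, put $d_e=1_x-1_y$, and let $\Omega_e=d_e^\top L^\dagger d_e$ be its effective resistance.

If $e$ is a bridge, then $B_e\Omega_e=1$. Otherwise, deleting $e$ raises $D$ by $B_e^\alpha/(1-B_e\Omega_e)$, by the rank-one inverse formula and Eq. (S6), and lowers $M/\alpha$ by $B_e^\alpha/\alpha$. Minimality of $J$ gives, in either case,
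$$B_e\Omega_e\ge1-\alpha. \tag{S19}$$

Let $\rho\le r$ be a scale. Every site is joined to $\Gamma_\rho$ by a path of edges with $|f_e|\ge1/20$. Otherwise the set $A$ reachable from it along such edges would lie in a cell interior. Current conservation would give $|\zeta(A)|\le8|A|/20$, whereas Eq. (S16) gives $|\zeta(A)|\ge|A|/\sqrt5$.

A simple such path, stopped on reaching $\Gamma_\rho$, has $O(\rho^2)$ edges, each of resistance $O(1)$. Thus $(G_\rho)_{xx}\lesssim\rho^2$ and $d_e^\top G_\rho d_e\lesssim\rho^2$. For a small constant $c$, Eqs. (S2) and (S19) now show that
$$0<B_e\le c\rho^{-2}\quad\Longrightarrow\quad B_e\,d_e^\top H_\rho d_e\ge\frac{1-\alpha}2.$$
The terms $B_e\,d_e^\top H_\rho d_e$ are nonnegative, and their sum over all edges is
$$\operatorname{tr}(LH_\rho)=(N-1)-(N-|\Gamma_\rho|)\lesssim N/\rho.$$
So only $O(N/\rho)$ edges have $0<B_e\le c\rho^{-2}$.

Every other edge counted in Eq. (S18) contributes $\gtrsim\rho^{-2\alpha}$ to Eq. (S17). Since $\rho\le r$, we conclude that
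$$N_\ell/N\lesssim\rho^{-1}+\rho^{2\alpha}\Delta.$$
Choose $r\asymp\delta^{-2/(3-2\beta)}$, so that $\Delta\asymp\delta^{2(1-3\alpha)/(3-\alpha)}$, and then $\rho\asymp\Delta^{-1/(1+2\alpha)}$. For small $\delta$ these choices satisfy $1\le\rho\le r\le1/(400\delta)\le n$. Therefore
$$N_\ell/N\lesssim\Delta^{1/(1+2\alpha)}\asymp\delta^\kappa,$$
which proves Theorem 3. ∎
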